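\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newtcolorbox{setup}{colframe=cyan!30,colback=cyan!5,coltitle=black,
  fonttitle=\bfseries,title=Setup}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{A Short Proof of the Generalization Bound for Graph
Semi-Supervised Learning on Data Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
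\maketitle

\begin{abstract}
Deberaldini Netto, Wang and Ruiz bound the gap between the training and
test risks of a graph neural network (GNN) on $n$ points sampled from a
$d$-dimensional manifold. Their bound consists of a bandwidth term, a
term of order $n^{-1/(d+4)}$ and a loss term, and their proof rests on
the spectral convergence of graph Laplacians. We give an elementary proof
that uses no limit object. For the risk as they normalize it, a norm
estimate on the layers bounds the gap by $O(q^{-1/2})$, where $q$ is the
number of test nodes. This holds for every sample and every network with
non-amplifying filters, and it implies their theorem and its two
variants. An example shows that the order is sharp. We then show that the
conclusion does not hinge on the normalization. For the ordinary mean of
a Lipschitz loss, pairing test nodes with training nodes gives a gap of
order $\sqrt{\log(n/\delta)/q}$ with probability $1-\delta$, uniformly
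over the weights. Both proofs are self-contained.
\end{abstract}

\section{Introduction}

High-dimensional data often lie near a low-dimensional manifold. One way
to exploit this is to connect nearby samples, reveal the labels of $p$ of
them, and train a graph neural network (GNN) to label the remaining $q$.
Deberaldini Netto, Wang and Ruiz \cite{netto} study this method. Their
main theorem bounds its \emph{generalization gap}, the difference between
the risks on the two sets of nodes.

Their proof compares each risk with the risk of a neural network defined
on the manifold. The comparison needs the convergence of graph filters to
manifold filters, which in turn needs rates for the eigenvalues and
eigenvectors of a random graph Laplacian. The gap itself, however,
involves only two sets of nodes in a single graph. This raises a
question:

\begin{center}
\textit{Can the training and test nodes be \textbf{compared directly},
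without passing through the manifold?}
\end{center}

We show that they can. The resulting proof is shorter, and its rate does
not depend on the dimension of the manifold.

\subsection{Contributions}

\textbf{A short proof of the bound.} Theorem~\ref{thm:det} bounds the gap
of \cite{netto} by $O(q^{-1/2})$, using induction over the layers and no
probability. The three generalization bounds of \cite{netto} follow
together (Corollary~\ref{cor:source}).

\textbf{The meaning of the implied constant.} The statement in
\cite{netto} leaves open what its constant may depend on. We prove it for
every $p>q$ with a constant independent of the split, and for
proportional splits with a constant independent of the filter bandwidth.
No constant independent of both exists (Proposition~\ref{prop:sharp}).

\textbf{A proof for mean risks.} The first proof is short partly because
the normalization in \cite{netto} makes both risks small. We therefore
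also prove the bound for the usual mean loss, where the two risks need
not be small and have to be compared (Theorem~\ref{thm:mean}).

\section{Related work}

\noindent\textbf{Generalization through manifold limits.} The proof in
\cite{netto} goes through its Lemma~B.4. That lemma imports a
concentration theorem from \cite{luxburg} and a filter convergence
estimate of Wang, Cervi\~no and Ribeiro (see
\cite[Prop.~1]{wang-geometric}, and also \cite{wang-manifold}). The
variant for growing graphs adds an optimization analysis adapted from
\cite{cervino}. We know of no other published proof of these bounds, and
we use none of these results. Keriven and Viegas \cite{keriven} combine
convergence, bounded differences and covering numbers to study prediction
on \emph{new} graphs, which is a different problem.

\noindent\textbf{Transductive bounds.} Fixing the data and using only the
randomness of the split is classical. El-Yaniv and Pechyony
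\cite{elyaniv} developed a Rademacher theory for this setting, which has
been applied to GNNs in \cite{esser,tang,martirosyan}. Park et al.\
\cite{park} use optimal transport instead. The closest of these works is
that of Martirosyan et al.\ \cite{martirosyan}, who treat deep networks
with polynomial filters and bounded losses by inserting a Gaussian
complexity estimate into the theorem of \cite{elyaniv}.
Theorem~\ref{thm:mean} belongs to this tradition, but it needs neither a
general complexity theorem nor a bounded loss.

\noindent\textbf{Techniques.} Our tools are standard. Propagating a norm
through the layers is common and appears, for instance, in
\cite{martirosyan}. Covering convolutions in operator norm and counting
parameters is the method of Long and Sedghi \cite{long}.
Lemma~\ref{lem:pair} combines the pair swapping of Vapnik and
Chervonenkis \cite{vc} with Hoeffding's averaging over permutations
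\cite{hoeffding}. Our contribution is to show that these tools suffice
for the theorem of \cite{netto}.

\section{Background}

We write $|\cdot|$ for the Euclidean norm of a vector and the size of a
set. For a matrix $Z$ with rows $z_i$, $\|Z\|$ is the Frobenius norm and
$\|Z\|_\infty=\max_i|z_i|$. Operator norms for the Euclidean or Frobenius
norm are written $\|\cdot\|_\op$.

\subsection{Geometric graphs and graph neural networks}

The geometric graph on $x_1,\dots,x_n\in\R^F$ has edge weights
$A_{ij}=\exp(-|x_i-x_j|^2/2\sigma^2)$ for $i\ne j$, and $A_{ii}=0$. Its
Laplacian is $L=\operatorname{diag}(A\mathbf 1)-A$. The width $\sigma>0$
is arbitrary and may depend on $n$.

Let $X_0$ have rows $x_i$. A GNN with $J$ layers, $K$ filter taps and
weights $\cW=\{W_{\ell k}\}$ computes
\begin{equation}\label{eq:gnn}
X_\ell=\rho(H_\ell X_{\ell-1}),\qquad
H_\ell Z=\sum_{k=0}^{K-1}L^kZW_{\ell k},
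\end{equation}
and outputs $X_J$. Here $W_{\ell k}\in\R^{F_{\ell-1}\times F_\ell}$ and
$\rho$ acts entrywise. The number of weights is
$D=K\sum_\ell F_{\ell-1}F_\ell$. The \emph{frequency response} of layer
$\ell$ is $h_\ell(\lambda)=\sum_k\lambda^kW_{\ell k}$. Diagonalizing $L$
shows that $\|H_\ell\|_\op$ is the maximum of $\|h_\ell(\lambda)\|_\op$
over the eigenvalues of $L$.

\subsection{Risks and the generalization gap}

Let $Y$ have the labels $y_i$ as rows, and let $E=X_J-Y$. The mask
$M_\cS$ selects the rows in a set $\cS$ of nodes. The risk used in
\cite{netto}, displayed at the start of the proof of its Theorem~IV.4, is
\begin{equation}\label{eq:risk}
R_\cS(\cW)=\frac{1}{|\cS|}\,\|M_\cS E\|.
\end{equation}
For a training set $\cT$ of size $p$ and its complement $\cU$ of size
$q$, the gap is $GA(\cW)=|R_\cU(\cW)-R_\cT(\cW)|$.

\subsection{The bound to be proved}

Suppose the points are sampled from a $d$-dimensional manifold $\cM$. The
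filters in \cite{netto} have a bandwidth $c$, and $i_c\ge1$ is the index
at which the Laplace--Beltrami eigenvalues of $\cM$ reach $c$. For
$0<\delta<1$, put
\begin{equation}
r=\Big(\frac{\log(1/\delta)}{n}\Big)^{1/(d+4)},\qquad
\tau=\frac1{i_c}+r.
\end{equation}
The main theorem \cite[Thm.~IV.4]{netto} states that if $p>q$ and $\cW^*$
minimizes the training risk, then with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
GA(\cW^*)=O\Big(\tau+\frac{p-q}{pq}\,l_\cM(\cW^*)\Big).
\end{equation}
Here $l_\cM(\cW)$ is the $L^2(\cM)$ error of the manifold network with
weights $\cW$. That network is \eqref{eq:gnn} with $L^k$ replaced by
$e^{-k\mathcal L}$, where $\mathcal L$ is the Laplace--Beltrami operator.

There are two variants. In \cite[Thm.~IV.5]{netto}, $1/i_c$ becomes
$p/(qi_c)$ and $l_\cM$ becomes the training loss. In
\cite[Cor.~IV.7]{netto}, the weights are trained on growing graphs and
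$l_\cM$ becomes $\min_\cW l_\cM(\cW)+\epsilon$. All three bounds are at
least $\tau$. It therefore suffices to prove $GA(\cW)=O(\tau)$ for all
admissible weights at once.

\section{Generalization without a manifold limit}

\begin{setup}
\begin{itemize}[leftmargin=*]
\item The points $x_1,\dots,x_n$ are independent and uniform on a compact
submanifold $\cM\subset\R^F$ of dimension $d\ge1$.
\item The labels are $y_i=\mathcal Y(x_i)$ for a bounded function
$\mathcal Y$, such as a class label. The constant $b>0$ bounds $|x|$ and
$|\mathcal Y(x)|$ on $\cM$.
\item The split $(\cT,\cU)$ is fixed or is drawn independently of the
points, with $p\ge q\ge1$ and $p+q=n$.
\end{itemize}
\end{setup}

\begin{assumption}\label{ass:filter}
The convolutions have norm at most $1$, in one of two senses:
\begin{enumerate}[label=(\alph*)]
\item as operators on the sampled graph: $\|H_\ell\|_\op\le1$;
\item as frequency responses: $\|h_\ell(\lambda)\|_\op\le1$ for
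$0\le\lambda\le\|L\|_\op$.
\end{enumerate}
Weights that satisfy the chosen condition in every layer are called
\emph{admissible}.
\end{assumption}

\begin{assumption}\label{ass:rho}
The function $\rho$ is $1$-Lipschitz and $\rho(0)=0$.
\end{assumption}

Assumption~\ref{ass:filter} is the norm condition of
\cite[Assumption~IV.1]{netto}. That condition does not name the norm, so
we treat both meanings. Form (a) is applied to graph filters in the proof
of \cite[Lemma~C.7]{netto}. Form (b) is the non-amplifying condition of
\cite{cervino}, from which that lemma is adapted. Form (b) implies (a).
For $K\le2$ they coincide by convexity, since $0$ and $\|L\|_\op$ are
eigenvalues of $L$. Assumption~\ref{ass:rho} is part of
\cite[Assumption~IV.3]{netto}.

We drop the other hypotheses of \cite{netto}: Lipschitz continuity of the
filters and of $\rho'$, optimality of the weights, and the low-pass
condition.\footnote{Taken literally, the low-pass condition implies (b)
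for a degenerate reason. It makes $\sum_ke^{-k\lambda}W_{\ell k}$, a
polynomial in $e^{-\lambda}$, vanish at infinitely many points, so all
weights are zero. Our proofs make no use of this.} Throughout, we set
\begin{equation}\label{eq:B}
B=\begin{cases}
2b\sqrt{n/q}&\text{under (a)},\\
b+b\,(2K)^{KJ}&\text{under (b)}.
\end{cases}
\end{equation}
Thus $B$ is bounded for proportional splits under (a), and for all splits
under (b).

\subsection{Generalization}

\begin{theorem}[A deterministic generalization bound]\label{thm:det}
Under \textbf{Setup} and Assumptions~\ref{ass:filter}--\ref{ass:rho}, for
every sample and every admissible $\cW$,
\begin{equation}\label{eq:key}
\|M_\cS E\|\le B\sqrt{|\cS|}\qquad\text{whenever }|\cS|\ge q.
\end{equation}
Consequently, for every split,
\begin{equation}\label{eq:det}
GA(\cW)\le B/\sqrt q.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:key}, both risks lie in $[0,B/\sqrt q]$, which gives
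\eqref{eq:det}. To prove \eqref{eq:key}, note that $|\rho(t)|\le|t|$.

Under (a), $\|X_\ell\|\le\|X_{\ell-1}\|$ in every layer, so
\[
\|M_\cS E\|\le\|X_0\|+\|Y\|\le2b\sqrt n=B\sqrt q.
\]

Under (b), let $\Lambda=\|L\|_\op>0$ and $P=L/\Lambda$. Lagrange
interpolation of $h_\ell$ at the points $j\Lambda/K$, $1\le j\le K$,
gives
\[
H_\ell Z=\sum_{j=1}^{K}
\Bigg(\prod_{\substack{1\le m\le K\\ m\ne j}}\frac{KP-mI}{j-m}\Bigg)
Z\,h_\ell(j\Lambda/K).
\]
We have $0\le P_{ii}\le1$ and $\sum_{i'\ne i}|P_{ii'}|=P_{ii}$. Each
factor in the product therefore has absolute row sums at most $2K$, and
multiplies $\|\cdot\|_\infty$ by at most $2K$. Right multiplication by
$h_\ell(j\Lambda/K)$ lengthens no row. Hence
$\|X_\ell\|_\infty\le(2K)^K\|X_{\ell-1}\|_\infty$. It follows that
$\|E\|_\infty\le B$, which implies \eqref{eq:key}.
\end{proof}

\begin{corollary}[The bounds of \cite{netto}]\label{cor:source}
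Under the same hypotheses, the following hold for every sample and every
admissible $\cW$.
\begin{enumerate}[label=(\roman*)]
\item Under (a), if $q\ge\alpha n$ for some $\alpha>0$ and
$\delta\le1/2$, then $GA(\cW)\le(3b/\alpha)\,r$.
\item Under (b), for all $p\ge q$ and all $\delta$,
$GA(\cW)\le(Bi_c)\,\tau$. If $q\ge\tau^{-2}$, then $GA(\cW)\le B\tau$.
\end{enumerate}
In each case \eqref{eq:source} and its two variants hold with the stated
constant.
\end{corollary}

\begin{proof}
In (i), \eqref{eq:det} is at most $2b/(\alpha\sqrt n)$, and
$n^{-1/2}\le n^{-1/(d+4)}\le r/\log2\le3r/2$. In (ii), use
$q^{-1/2}\le1\le i_c\tau$ for the first claim and $q^{-1/2}\le\tau$ for
the second.
\end{proof}

This completes the proof of the main theorem of \cite{netto}. For the
splits $p=\nu n$ discussed there, only case (a) is needed. The bandwidth
and loss terms then disappear, and the rate improves to $n^{-1/2}$. The
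interpolation step serves only to reach small test sets. For those, the
constant in (ii) involves the bandwidth, and the next result shows that
this is unavoidable.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\rho(t)=\cos t-1$ and $\mathcal Y\equiv1$, with scalar output. Then
$\cW^*=0$ satisfies all hypotheses of \cite[Thm.~IV.4]{netto} for every
bandwidth. If $p\ge4q$, then for every sample
$GA(\cW^*)\ge1/(2\sqrt q)$, while the expression inside the $O(\cdot)$ of
\eqref{eq:source} is at most $\tau+1/q$.
\end{proposition}

\begin{proof}
Both $\rho$ and $\rho'$ are $1$-Lipschitz, and $\rho(0)=0$. The zero
filter is Lipschitz, low-pass and of norm $0$. Since $\rho\le0$, every
network errs by at least $1$ at every node, with equality for zero
weights. So $\cW^*=0$ is a minimizer, and
$GA(\cW^*)=q^{-1/2}-p^{-1/2}$. Finally, $l_\cM(0)=1$ for the uniform
probability measure, and $(p-q)/(pq)\le1/q$.
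\end{proof}

The ratio of the two quantities diverges whenever $q\to\infty$ and
$q\tau^2\to0$. An example is $q=\lceil\log n\rceil$, $\delta=1/2$ and
$i_c\ge n$. Thus \eqref{eq:source} is false with a constant independent
of both the split and the bandwidth, and the threshold $\tau^{-2}$ in
Corollary~\ref{cor:source} has the right order.

\subsection{Risks averaged over nodes}

The risk \eqref{eq:risk} divides a norm of order $\sqrt{|\cS|}$ by
$|\cS|$, so it tends to zero even for an untrained network. The loss in
\cite{netto} is also described as a mean $\ell_2$ norm, and its
Assumption~C.5 uses a mean of node losses. We now prove the bound for
this more informative risk.

Let $g(z,y)\ge0$ be $1$-Lipschitz in $z$ with $g(y,y)=0$, for example
$g(z,y)=|z-y|$. With $z_i$ the rows of $X_J$, define
\[
\bar R_\cS(\cW)=\frac1{|\cS|}\sum_{i\in\cS}g(z_i,y_i),\qquad
\overline{GA}=|\bar R_\cU-\bar R_\cT|.
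\]
The labels and the split affect the network only through the choice of
$\cW$. Once the points are fixed, so is the set of possible loss vectors,
and the split divides their entries at random.

\begin{theorem}[A generalization bound for mean risks]\label{thm:mean}
Under \textbf{Setup} and Assumptions~\ref{ass:filter}--\ref{ass:rho},
with probability at least $1-\delta$, every admissible $\cW$ satisfies
\begin{equation}\label{eq:mean}
\overline{GA}(\cW)\le
\frac{B\sqrt{D\log(9n)+2\log(2/\delta)}+2Jb}{\sqrt q}.
\end{equation}
\end{theorem}

\begin{proof}
Relabel the nodes by an independent uniform permutation. This changes
neither the admissible weights nor their gaps, because \eqref{eq:gnn}
commutes with relabeling. Since the points are i.i.d., the test set is now
a uniform $q$-subset independent of them. Condition on the points.

For each layer, choose a maximal set of admissible convolutions whose
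pairwise distances in operator norm exceed $\varepsilon=n^{-1/2}$. They
lie in the unit ball of a normed space of dimension at most
$KF_{\ell-1}F_\ell$. The balls of radius $\varepsilon/2$ around them are
disjoint and lie in the ball of radius $3/2$, so by volume there are at
most $(3/\varepsilon)^{KF_{\ell-1}F_\ell}$ of them. Combining the layers
gives $N\le(3\sqrt n)^D$ admissible networks, chosen without reference to
the split.

By maximality, every admissible $\cW$ is within $\varepsilon$, layer by
layer, of one of these networks $\cW'$. Since
$\|X'_{\ell-1}\|\le b\sqrt n$,
\begin{align*}
\|X_\ell-X'_\ell\|
&\le\|H_\ell(X_{\ell-1}-X'_{\ell-1})\|
+\|(H_\ell-H'_\ell)X'_{\ell-1}\|\\
&\le\|X_{\ell-1}-X'_{\ell-1}\|+b.
\end{align*}
Hence $\|X_J-X'_J\|\le Jb$. By Cauchy--Schwarz, replacing $\cW$ by $\cW'$
changes each of the two mean risks by at most $Jb/\sqrt q$.

For each of the $N$ networks, the losses $f_i=g(z_i,y_i)$ satisfy
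$0\le f_i\le|z_i-y_i|$. By \eqref{eq:key}, any $q$ of their squares sum
to at most $qB^2$. Lemma~\ref{lem:pair}, proved in the appendix, shows
that one of the $N$ gaps exceeds $t$ with probability at most
$2Ne^{-qt^2/(2B^2)}$. Taking $t=B\sqrt{2\log(2N/\delta)/q}$ gives
\eqref{eq:mean}.
\end{proof}

The bound is uniform in $\cW$, so it applies to weights fitted to the
training labels. We also always have $\overline{GA}\le B$, by
\eqref{eq:key} and Cauchy--Schwarz. To recover \eqref{eq:source}, note
that for $\delta\le1/2$ and $\theta\in\{1/4,1/2\}$,
\begin{equation}\label{eq:compare}
\min\Big\{1,\Big(\frac{\log(n/\delta)}n\Big)^{\theta}\Big\}
\le\Big(\frac{\log n}n\Big)^{\theta}+r=O(r),
\end{equation}
because $\theta>1/(d+4)$. Taking $\theta=1/2$ gives $\overline{GA}=O(r)$
for $q\ge\alpha n$, with a constant depending only on $\alpha$, $b$, $J$
and $D$. Under (b) we have $\overline{GA}\le(Bi_c)\tau$ for every split.
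The dependence on $i_c$ disappears once $q\ge\tau^{-2}\log(n/\delta)$.

\noindent\textbf{Other conventions.} The root mean square risk
$\|M_\cS E\|/\sqrt{|\cS|}$ is covered under (b). There $\|E\|_\infty\le B$,
so Theorem~\ref{thm:mean} with $g(z,y)=\min\{|z-y|,B\}^2/(2B)$ bounds the
gap between the mean squares. As $|\sqrt s-\sqrt t|\le\sqrt{|s-t|}$, the
gap between their roots is $O(\min\{1,(\log(n/\delta)/q)^{1/4}\})$. For
$q\ge\alpha n$, this is $O(r)$ by \eqref{eq:compare}.

If Assumption~\ref{ass:filter} holds with a bound $a\ge1$ in place of
$1$, the same proofs, with $\varepsilon=an^{-1/2}$, give \eqref{eq:det}
and \eqref{eq:mean} multiplied by $a^J$. Taking $a=\max_\ell F_\ell$
covers a norm condition imposed on each scalar filter separately.

\subsection{Training on growing graphs}

The bound \cite[Cor.~IV.7]{netto} concerns gradient descent on a sequence
of growing graphs. It is derived there from \eqref{eq:source} and an
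optimization result, \cite[Thm.~IV.6]{netto}. We neither use nor reprove
that result. Corollary~\ref{cor:source} applies to every admissible
iterate on every graph, and admissibility is already required in
\cite{netto} in order to invoke \eqref{eq:source}.

For mean risks, fix a strictly increasing schedule of graph sizes and
apply Theorem~\ref{thm:mean} to the $n$-node graph with $\delta/n^2$ in
place of $\delta$. Since $\sum_{n\ge2}n^{-2}<1$, with probability at
least $1-\delta$ the bound $\overline{GA}=O(B\sqrt{\log(n/\delta)/q})$
holds for all graphs and all admissible iterates together. In particular,
it holds under any stopping rule.

\section{Conclusions}

The generalization bounds of \cite{netto} follow from a norm estimate on
the layers. For mean risks, a finite net and a pairing argument complete
the proof. The manifold is used only to supply bounded i.i.d.\ samples,
so a small gap is not by itself evidence that the network exploits
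geometry.

Our results concern the gap within one graph. They do not show that the
GNN converges to a manifold network, that it transfers to a new graph, or
that its mean risk is small. We have not optimized the constant under
(b), and \eqref{eq:mean} is informative only when the number of test
nodes is large compared with the number of weights.

\appendices

\section{Auxiliary Result for Theorem~\ref{thm:mean}}

\begin{lemma}[Pairing]\label{lem:pair}
Let $1\le q\le n/2$ and $B>0$. Let $f_1,\dots,f_n\ge0$ satisfy
$\sum_{i\in\cS}f_i^2\le qB^2$ whenever $|\cS|=q$. Let $\cU$ be a uniform
$q$-subset of $\{1,\dots,n\}$, and let $\Delta$ be the mean of $f$ on
$\cU$ minus its mean on the complement. Then for all $t>0$,
\[
\Pr(|\Delta|>t)\le2e^{-qt^2/(2B^2)}.
\]
\end{lemma}

\begin{proof}
Write $\cU=\{\pi(1),\dots,\pi(q)\}$ for a uniform permutation $\pi$, and
let $a_j=f_{\pi(j)}-f_{\pi(q+j)}$ for $1\le j\le q$. Given $\cU$, each
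$\pi(q+j)$ is uniform on the complement, so
$\Ex[\sum_ja_j\mid\cU]=q\Delta$. The pairs are disjoint and $|a_j|$ is at
most the larger value in its pair, so $\sum_ja_j^2\le qB^2$.

Swapping the members of each pair independently with probability $1/2$
preserves the law of $\pi$ and multiplies the $a_j$ by independent
uniform signs. By Jensen's inequality and $\cosh x\le e^{x^2/2}$, for
every real $s$,
\[
\Ex\,e^{sq\Delta}\le\Ex\,e^{s\sum_ja_j}
=\Ex\prod_j\cosh(sa_j)\le e^{s^2qB^2/2}.
\]
Markov's inequality with $s=\pm t/B^2$ gives the claim.
\end{proof}

\end{document}
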